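\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tolaw}{\xrightarrow[n\to\infty]{\mathcal L}}

\title{\textbf{A Short Proof of the Asymptotic Normality of Moran's $I$ and Assortativity in Large Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ait Braham, Rivest and Duchesne recently stated a central limit theorem for Moran's $I$ and Newman's assortativity on a fixed network with independent Gaussian node attributes. We give a short proof that treats both statistics together. Its only probabilistic step is the expansion of one moment generating function, and it works under a weaker variance condition. For assortativity, the original statement needs a correction: it can fail when almost all nodes are isolated. Given the spectral assumption of the theorem, our variance condition is also necessary. The proof therefore covers the original statement for every sequence of networks on which it is true.
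\end{abstract}

\section{Introduction}

When may a measure of similarity between connected nodes be referred to a normal table? Two such measures are in common use. Moran's $I$ \cite{moran} comes from spatial statistics, and Newman's assortativity \cite{newman02,newman03} comes from network science. Normal limits for the first were obtained by Sen \cite{sen}, Cliff and Ord \cite{clifford}, and Kelejian and Prucha \cite{kp}, under boundedness conditions on the proximity weights.

Ait Braham, Rivest and Duchesne \cite[Theorem~2]{abrd} treat both measures for Gaussian attributes, and they allow dense networks. They assume that no eigenvalue of the matrix in the numerator dominates, and that $n$ times the asymptotic standard deviation stays away from zero. Their proof, the only one we know of, has three probabilistic parts. Lindeberg's condition is checked for the numerator through truncated chi-squared integrals, a law of large numbers is invoked for the denominator, and Slutsky's lemma joins the two limits.

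We replace these three parts by one computation. A ratio of quadratic forms lies below a threshold exactly when a single quadratic form is nonpositive, and the moment generating function of that form is an explicit product. Both ingredients are classical. The reduction to one form is the usual starting point for the exact distribution of such ratios \cite{gurland,imhof}, including Moran's $I$ \cite{tb}, and for saddlepoint approximations \cite{bp}. The normal limit of a quadratic form without a dominant eigenvalue is also well known, even beyond the Gaussian case \cite{dejong}. We include the short Gaussian proof.

Assortativity requires one more estimate, whichever route is taken. It is handled in \cite{abrd} by analogy with Moran's $I$, but two examples below show that the analogy is incomplete and that the statement itself can fail when isolated nodes are counted. We supply the missing estimate by counting the edges that meet the neighbors of a node. The resulting inequality \eqref{eq:rows} also follows, with a better constant, from Zhang's work on square energies \cite[Corollary~1.4 and Lemma~3.1]{zhang}, later sharpened in \cite{ltz}. Those results are not used here.

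This note proves the theorem of \cite{abrd} as stated for Moran's $I$, and for assortativity in every case in which it is true. These cases include all networks without isolated nodes. The complete proof occupies Sections~\ref{sec:moments} and~\ref{sec:main}. The examples and the converse only serve to delimit the statement.

\section{Presentation of the two statistics}

\subsection{Notation}

The network is simple, undirected and nonrandom, with $n$ nodes and $m\ge1$ edges. Limits are taken along a sequence of such networks as $n\to\infty$, and the index $n$ is usually omitted. We write:
\begin{itemize}
\item $A=(a_{ij})$ for the adjacency matrix, $\one$ for the vector of ones, and $M=\mathbf I-\one\one^\top/n$;
\item $\bd=A\one=(d_1,\dots,d_n)^\top$ for the degrees, and $\bar d=2m/n$ for their mean;
\item $CV_{nd}^2=\sum_i(d_i-\bar d)^2/(n\bar d^{\,2})$ for their squared coefficient of variation;
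\item $\|G\|$ for the largest absolute eigenvalue of a symmetric matrix $G$, and $\|G\|_F=\{\tr(G^2)\}^{1/2}$ for its Frobenius norm, so that $\|G\|\le\|G\|_F$;
\item $\Phi$ for the standard normal distribution function.
\end{itemize}
Under the null hypothesis, the attributes $\bY=(Y_1,\dots,Y_n)^\top$ are independent and share a nondegenerate normal distribution.

\subsection{The coefficients $r_n$ and $I_n$}

With $\bar Y=\sum_iY_i/n$ and $\bar Y_d=\sum_id_iY_i/(2m)$, the assortativity and Moran's coefficient are
\[
r_n=\frac{\sum_{i,j}a_{ij}(Y_i-\bar Y_d)(Y_j-\bar Y_d)}{\sum_id_i(Y_i-\bar Y_d)^2},
\qquad
I_n=\frac{n}{2m}\,\frac{\sum_{i,j}a_{ij}(Y_i-\bar Y)(Y_j-\bar Y)}{\sum_i(Y_i-\bar Y)^2}.
\]
Let $T_n$ denote either one. Attach to it a matrix $B$, a probability vector $\bp$, and the number $\nu$ of positive entries of $\bp$:
\[
\begin{array}{c|ccc}
T_n & B & \bp & \nu\\ \hline
I_n & MAM & \one/n & n\\
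r_n & A-\bd\bd^\top/(2m) & \bd/(2m) & \text{number of non-isolated nodes}
\end{array}
\]
In both cases, with $P=\operatorname{diag}(\bp)$,
\begin{equation}\label{eq:ratio}
T_n=\frac{\bY^\top K\bY}{\bY^\top C\bY},\qquad K=\frac{B}{2m},\qquad C=P-\bp\bp^\top .
\end{equation}
The denominator equals $\sum_ip_i(Y_i-\bp^\top\bY)^2$, which is almost surely positive because $\nu\ge2$. Finally, put
\begin{equation}\label{eq:constants}
h=\sum_ip_i^2,\qquad \mu(T_n)=-h,\qquad \sigma^2(T_n)=2\|K\|_F^2,\qquad
\lambda^*=\frac{\|B\|}{\|B\|_F}=\frac{\|K\|}{\|K\|_F}.
\end{equation}
The ratio $\lambda^*$ is the normalized maximum eigenvalue of \cite{abrd}. Theorem~\ref{thm:main} identifies $\mu(T_n)$ and $\sigma^2(T_n)$ with the asymptotic mean and variance used there.

\section{Closed form expressions for two networks}\label{sec:examples}

Both examples concern $T_n=r_n$.

\subsection{Complete network with isolated nodes}\label{sec:isolated}

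Join $k\ge2$ nodes in all possible ways and leave the other $n-k$ isolated. The matrices $B$ and $C$ vanish outside the block of these $k$ nodes. On that block, both $-B$ and $kC$ equal the $k\times k$ centering matrix. Since $2m=k(k-1)$,
\begin{equation}\label{eq:isolated}
r_n=-\frac1{k-1}\ \text{ a.s.},\qquad \mu(r_n)=-\frac1k,\qquad
\sigma^2(r_n)=\frac{2}{k^2(k-1)},\qquad \lambda^*=\frac1{\sqrt{k-1}}.
\end{equation}

\subsection{Complete network with dyads}\label{sec:dyads}

Now pair off the other $n-k$ nodes into disjoint edges. On vectors that sum to zero over each of the two parts, $B$ acts as $A$ does, which gives $n-2$ eigenvalues equal to $\pm1$. The relation $B\one=0$ and the trace show that the last two are $0$ and $(k-1)n/(2m)$. For $k=\ell^2$ and $n=\ell^3$ with $\ell\to\infty$, we have $2m\sim\ell^4$, $\|B\|\sim\ell$ and $\|B\|_F^2\sim\ell^3$. Hence
\begin{equation}\label{eq:dyads}
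\mu(r_n)\sim-\ell^{-2},\qquad \sigma(r_n)\sim\sqrt2\,\ell^{-5/2},\qquad \lambda^*\sim\ell^{-1/2}.
\end{equation}

\section{Asymptotic normality of $r_n$ and $I_n$}

The only limit theorem we quote is the continuity theorem for moment generating functions \cite{curtiss}.

\begin{theorem}[Curtiss]\label{thm:curtiss}
If the moment generating functions of $X_n$ and $X$ are finite on $(-1,1)$, and $\mathbb E e^{tX_n}\to\mathbb E e^{tX}$ for each $t$ in that interval, then $X_n$ converges in distribution to $X$.
\end{theorem}

The next two statements are proved in Section~\ref{sec:proofs}. Below, $I_{nd}$ is Moran's coefficient of the degree vector, and $CV_{nd}^2I_{nd}$ is read as $0$ for a regular network.

\begin{theorem}[Normal limit of $r_n$ and $I_n$]\label{thm:main}
The constants in \eqref{eq:constants} are
\begin{equation}\label{eq:closed}
\begin{aligned}
\mu(I_n)&=-\frac1n, &
\sigma^2(I_n)&=\frac2{n^2}\Big[\frac n{\bar d}-1-2CV_{nd}^2\Big],\\
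\mu(r_n)&=-\frac{CV_{nd}^2+1}{n},\quad &
\sigma^2(r_n)&=\frac2{n^2}\Big[\frac n{\bar d}+CV_{nd}^4-1-2CV_{nd}^2I_{nd}-2CV_{nd}^2\Big].
\end{aligned}
\end{equation}
Let $T_n$ be $I_n$ or $r_n$, computed from i.i.d.\ normal attributes. If
\begin{equation}\label{eq:spectral}
\lambda^*\to0
\end{equation}
and
\begin{equation}\label{eq:variance}
\nu^{3/2}\sigma(T_n)\to\infty,
\end{equation}
then
\begin{equation}\label{eq:clt}
\frac{T_n-\mu(T_n)}{\sigma(T_n)}\tolaw\mathcal N(0,1).
\end{equation}
\end{theorem}

Theorem~2 of \cite{abrd} asserts \eqref{eq:clt} under \eqref{eq:spectral} and
\begin{equation}\label{eq:old}
\liminf_{n\to\infty} n\,\sigma(T_n)>0.
\end{equation}
Condition \eqref{eq:old} implies \eqref{eq:variance} as soon as $\nu/n^{2/3}\to\infty$. This is always so for $I_n$. It is so for $r_n$ when no node is isolated, and even when only a fixed positive proportion of the nodes have a neighbor. The following converse shows that no valid case is lost among the remaining networks.

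\begin{proposition}\label{prop:converse}
Under \eqref{eq:spectral}, the convergence \eqref{eq:clt} implies \eqref{eq:variance}.
\end{proposition}

\section{Some applications of Theorem \ref{thm:main}}

\subsection{The networks of Section \ref{sec:examples}}

Take $k=\lfloor\sqrt n\rfloor$ in Section~\ref{sec:isolated}. By \eqref{eq:isolated}, $\lambda^*\to0$ and $n\sigma(r_n)\ge\sqrt{2k}\to\infty$, so both hypotheses of \cite{abrd} hold. Yet $r_n$ is almost surely constant, and \eqref{eq:clt} fails. The reason is that adding isolated nodes increases $n$ without changing $r_n$, $\mu(r_n)$, $\sigma(r_n)$ or $\lambda^*$.

The network of Section~\ref{sec:dyads} has no isolated node. By \eqref{eq:dyads} it satisfies \eqref{eq:spectral} and \eqref{eq:old}, so Theorem~\ref{thm:main} applies. However, $|\mu(r_n)|/\sigma(r_n)\to\infty$. The last step of the argument for $I_n$ in \cite[Section~6.2]{abrd} relies on this ratio being bounded, so it does not carry over to $r_n$. Lemma~\ref{lem:degrees} below fills this gap.

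\subsection{Nearly complete regular networks}

Suppose that all degrees equal $d$, with $d/n\to1$. Then $r_n=I_n$, and \eqref{eq:old} fails. Here $B=-M(\one\one^\top-A)M$, and $\one\one^\top-A$ is nonnegative with row sums $n-d$. Thus $\|B\|\le n-d$, while $\|B\|_F^2=d(n-d)$, so \eqref{eq:spectral} holds. Since $n^3\sigma^2(I_n)=2n(n-d)/d$, the limit \eqref{eq:clt} holds if and only if $n-d\to\infty$.

\section{The proofs of Theorem \ref{thm:main} and Proposition \ref{prop:converse}}\label{sec:proofs}

A common change of location and scale leaves both statistics unchanged, so we take $\bY\sim N_n(0,\mathbf I)$. We abbreviate $\sigma(T_n)$ to $\sigma$ and put $p_*=\max_ip_i$. Note that $h\le p_*\le1$.

\subsection{Evaluation of the constants}\label{sec:moments}

This trace calculation is essentially that of \cite{abrd}. The limit argument uses only its first conclusion.

\begin{lemma}\label{lem:moments}
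We have $\tr K=-h$, so that $\sigma>0$, and the formulas \eqref{eq:closed} hold.
\end{lemma}

\begin{proof}
Put $\gamma=CV_{nd}^2$, so that $\bd^\top\bd=n\bar d^{\,2}(1+\gamma)$. Recall that $\tr A=0$ and $\|A\|_F^2=2m=n\bar d$. For $I_n$, we get $\tr K=\tr(AM)/(2m)=-1/n=-h$ and
\[
\|B\|_F^2=\tr(AMAM)=2m-\frac{2\,\bd^\top\bd}{n}+\bar d^{\,2}
=\bar d^{\,2}\Big[\frac n{\bar d}-1-2\gamma\Big].
\]
For $r_n$, we get $\tr K=-\bp^\top\bp=-h=-(1+\gamma)/n$. The vector $\be=\bd-\bar d\one$ satisfies $\be^\top A\one=\be^\top\be=n\bar d^{\,2}\gamma$ and $\be^\top A\be=n\bar d^{\,3}\gamma I_{nd}$. Hence $\bd^\top A\bd=n\bar d^{\,3}(1+2\gamma+\gamma I_{nd})$ and
\[
\|B\|_F^2=2m-\frac{\bd^\top A\bd}{m}+\Big(\frac{\bd^\top\bd}{2m}\Big)^2
=\bar d^{\,2}\Big[\frac n{\bar d}+\gamma^2-1-2\gamma I_{nd}-2\gamma\Big].
\]
Multiplying by $2/(n\bar d)^2$ gives the two variances.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

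\paragraph{One quadratic form.}
Fix $x\in\mathbb R$, and set
\[
c=\frac h\sigma-x,\qquad G=\frac K\sigma+cC .
\]
Clearing the denominator in \eqref{eq:ratio} gives
\begin{equation}\label{eq:event}
\mathbb P\Big(\frac{T_n-\mu(T_n)}{\sigma}\le x\Big)=\mathbb P(\bY^\top G\bY\le0).
\end{equation}
Let $g_1,\dots,g_n$ be the eigenvalues of $G$. If $\|G\|\le1/4$ and $|t|\le1$, rotation invariance yields $\mathbb E e^{t\bY^\top G\bY}=\prod_i(1-2tg_i)^{-1/2}$. Since $|-\frac12\log(1-2u)-u-u^2|\le3|u|^3$ for $|u|\le1/4$,
\begin{equation}\label{eq:mgf}
\Big|\log\mathbb E e^{t\bY^\top G\bY}-t\tr G-t^2\|G\|_F^2\Big|\le3\,\|G\|\,\|G\|_F^2 .
\end{equation}

We check below that
\begin{equation}\label{eq:small}
h\to0\qquad\text{and}\qquad h^{3/2}/\sigma\to0,
\end{equation}
so that $c\sqrt h\to0$. As $\tr C=1-h$ and $\|C\|_F\le\sqrt h+h\le2\sqrt h$, it follows that
\[
\tr G=-x-ch\to-x,\qquad \|G-K/\sigma\|_F\le2|c|\sqrt h\to0 .
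\]
By definition, $\|K/\sigma\|_F^2=1/2$ and $\|K/\sigma\|=\lambda^*/\sqrt2$. Therefore $\|G\|_F^2\to1/2$ and $\|G\|\to0$. By \eqref{eq:mgf} and Theorem~\ref{thm:curtiss}, $\bY^\top G\bY$ converges in distribution to $\mathcal N(-x,1)$. The probability \eqref{eq:event} thus tends to $\Phi(x)$, as required.

\paragraph{Verification of \eqref{eq:small}.}
For $I_n$ we have $h=1/n=1/\nu$, so \eqref{eq:small} is just \eqref{eq:variance}. For $r_n$ we use the following lemma.

\begin{lemma}\label{lem:degrees}
For $T_n=r_n$, we have $p_*^2\le2\lambda^*$ and $h\le\sigma+2\sigma^{1/2}\nu^{-1/4}$.
\end{lemma}

\begin{proof}
Here $K=A/(2m)-\bp\bp^\top$ is a difference of matrices with Frobenius norms $(2m)^{-1/2}$ and $h$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
\|K\|_F\le2,\qquad h\le\sigma+(2m)^{-1/2}.
\end{equation}
The diagonal entries of $K$ are $-p_i^2$, so $p_*^2\le\|K\|=\lambda^*\|K\|_F\le2\lambda^*$.

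Next, let $i$ be a non-isolated node and let $j$ be a neighbor of $i$ of least degree. The sum of the degrees of the neighbors of $i$ counts an edge twice if it joins two of them, and at most once otherwise. Hence $d_id_j\le m+d_i^2/2$. For the entries of $B$, this says that
\[
2b_{ij}-b_{ii}=2-\frac{2d_id_j-d_i^2}{2m}\ge1 .
\]
By the Cauchy--Schwarz inequality, $b_{ij}^2+b_{ii}^2\ge1/5$. Summing over these $\nu$ rows,
\begin{equation}\label{eq:rows}
\|B\|_F^2\ge\nu/5 .
\end{equation}
Since $\|B\|_F\le2m\sigma$, we obtain $(2m)^{-1/2}\le(5\sigma^2/\nu)^{1/4}\le2\sigma^{1/2}\nu^{-1/4}$. Now apply \eqref{eq:triangle}.
\end{proof}

The first bound and \eqref{eq:spectral} give $h\le p_*\to0$. By the second, either $h\le2\sigma$ or $h\le4\sigma^{1/2}\nu^{-1/4}$. In both cases,
\[
\frac{h^{3/2}}{\sigma}\le2\sqrt h+8\,(\nu^{3/2}\sigma)^{-1/4},
\]
which tends to $0$ by \eqref{eq:variance}. This proves \eqref{eq:small} and the theorem. \qed

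\subsection{Proof of Proposition \ref{prop:converse}}

Assume \eqref{eq:spectral}, and define $c$ and $G$ as above with $x=1$. Both statistics satisfy
\[
p_*\to0,\qquad p_*^2\le\|K\|,\qquad \tr(KP)\le-h^2 .
\]
For $I_n$, these follow from $P=\mathbf I/n$ and $\tr K=-1/n$. For $r_n$, the first two come from Lemma~\ref{lem:degrees} and its proof. The third is the Cauchy--Schwarz inequality $h^2\le(\sum_ip_i)(\sum_ip_i^3)$.

It follows that $|c|h\le|c|p_*\le\|K\|/\sigma+p_*\to0$. Hence $\tr G=-1-ch\to-1$ and $\|G\|\le\|K\|/\sigma+2|c|p_*\to0$. Moreover,
\[
G=\frac{K+hP}{\sigma}-P-c\,\bp\bp^\top,
\]
and the last two terms have Frobenius norms $\sqrt h\to0$ and $|c|h\to0$. For the first term, $h\ge1/\nu$ gives
\[
\frac{2\|K+hP\|_F^2}{\sigma^2}
=1+\frac{4h\tr(KP)+2h^3}{\sigma^2}
\le1-\frac{2h^3}{\sigma^2}\le1-\frac{2}{\nu^3\sigma^2}.
\]
If \eqref{eq:variance} fails, then $2\|G\|_F^2$ tends to some $v\in[0,1)$ along a subsequence. By \eqref{eq:mgf} and Theorem~\ref{thm:curtiss}, $\bY^\top G\bY$ converges along it to $\mathcal N(-1,v)$, a point mass if $v=0$. The probability \eqref{eq:event} then tends to $\Phi(v^{-1/2})$, read as $1$ if $v=0$. This limit exceeds $\Phi(1)$, so \eqref{eq:clt} fails. \qed

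\section*{Conclusion}

Once the denominator is cleared, the normal limits of Moran's $I$ and of assortativity follow from one Taylor expansion. The denominator enters only through a matrix perturbation, whose Frobenius norm is at most $2|c|\sqrt h$. That this tends to zero is immediate for Moran's $I$, and follows from a count of edges for assortativity. Under the spectral condition of \cite{abrd}, the standardized statistic tends to $\mathcal N(0,1)$ exactly when $\nu^{3/2}\sigma(T_n)\to\infty$. The product formula behind \eqref{eq:mgf} is specific to Gaussian attributes, and we make no claim about other distributions.

\end{document}
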